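# Minimax Regret of Infinite-Horizon Average-Reward Linear MDPs with an Action Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far regret bounds for infinite-horizon average-reward linear Markov decision processes (MDPs) can be improved when every suboptimal action is suboptimal by at least $\Delta$. In the episodic setting such a gap gives logarithmic regret, and value clipping suggests that the bias span $H$ could take the place of the horizon. We show that it cannot. Every algorithm suffers $\Omega(\sqrt{dHT})$ regret, even with two actions and a gap of order $H$, the largest order possible. We then show that this lower bound is tight. For any number of actions, we give an algorithm with regret $\mathcal O(\sqrt{dHT\log T})$ once $T$ exceeds a polynomial in $d$, $H$ and $1/\Delta$. This is below the $\Omega(d\sqrt{HT})$ lower bound that holds without a gap. In the tabular setting the rate is $\widetilde\Theta(\sqrt{SHT})$, with no dependence on the number of actions.

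## 1 Introduction

In infinite-horizon average-reward reinforcement learning (RL), a learner acts along a single trajectory and competes with the best long-run reward rate. There is no horizon, and the difficulty of a problem is usually measured by a bound $H$ on the span of the optimal bias function. Hong et al. [8] approximate the problem by a discounted one and clip the value function, which replaces the effective horizon by $H$ in the estimation error. They obtain regret $\widetilde{\mathcal O}(HS\sqrt{AT})$ for tabular MDPs and $\widetilde{\mathcal O}(H\sqrt{d^3T})$ for linear MDPs.

Their linear MDP algorithm adapts LSVI-UCB [11], which has logarithmic regret in episodic problems with an action gap [7]. The known average-reward lower bounds [10, 17] use gaps that shrink with $T$, so they leave room for the same improvement. This raises the following question.

> *How small can the regret be in average-reward linear MDPs with bounded span and an action gap?*

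We show that the answer is $\widetilde\Theta(\sqrt{dHT})$ for large $T$. The lower bound comes from decisions that are costly but rare, and whose cost is revealed slowly. It rules out every bound of the form $\mathrm{poly}(d,H,1/\Delta)\,T^\alpha$ with $\alpha<1/2$. The upper bound shows that nothing worse can happen. Under a gap, the learner can keep almost all of its trajectory in at most $d$ slowly changing regions, and it needs to estimate only one number accurately in each. The upper bound is statistical: we do not know an efficient implementation.

Section 2 defines the setting. Section 3 proves the lower bound with a tabular construction. Section 4 transfers it to linear MDPs and gives the matching algorithm.

**Table 1.** Regret for large $T$, omitting logarithmic factors.

| Setting | Gap | Upper bound | Lower bound |
|---|---|---|---|
| Tabular | No | $HS\sqrt{AT}$ [8], $\sqrt{SAHT}$ [4, 18] | $\sqrt{SAHT}$ [10] |
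| Tabular | Yes | $\sqrt{SHT}$ **(Theorem 3)** | $\sqrt{SHT}$ **(Theorem 1)** |
| Linear | No | $H\sqrt{d^3T}$ [8, 9, 15] | $d\sqrt{HT}$ [17] |
| Linear | Yes | $\sqrt{dHT}$ **(Theorem 3)** | $\sqrt{dHT}$ **(Corollary 2)** |

### 1.1 Related Work

Table 1 compares our results with earlier bounds. Hong and Tewari [9] remove the dependence on the number of states from the running time of [8]. Zamir et al. [18] combine clipping with Bernstein bonuses in the tabular setting. Neither work uses a gap.

**Gap-Dependent Regret in the Episodic Setting.** Logarithmic regret under an action gap is known for tabular [14] and linear MDPs [7]. Zhang et al. [19] sharpen the upper and lower bounds for linear MDPs. All of these bounds are polylogarithmic in the number of episodes and polynomial in the horizon.

**Logarithmic Regret in the Average-Reward Setting.** For a fixed finite MDP, the coefficient of $\log T$ as $T\to\infty$ is studied in [5, 12] for ergodic MDPs and in [3] for communicating MDPs. Ok et al. [12] bound it in terms of the span and the action gap. Jaksch et al. [10] prove a finite-time logarithmic bound in terms of the difference in gain between the best and second-best policies. Our instances depend on $T$ and have policies whose gains differ by order $T^{-1/2}$, so they are consistent with these results.

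**Techniques.** Our construction starts from the two-state bandit gadget of [10]. The new element is a slow leak that turns a small difference in gain into a large action gap. Our algorithm builds on the global optimism of FOPO [15]. It also uses the tie-breaking rule of policy iteration [13] and a metric suggested by slow feature analysis [16]. Separating the noise of the optimal value function from a lower-order remainder follows [2]. Variance bounds of the type we use appear in [18].

## 2 Preliminaries

**Notations.** We write $\|y\|_M=\sqrt{y^\top My}$, $[n]=\{1,\dots,n\}$ and $\mathrm{sp}(v)=\sup v-\inf v$. State-action pairs are denoted by $x=(s,a)$, and $[Pv](x)=\mathbb E_{s'\sim P(\cdot|x)}v(s')$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Infinite-Horizon Average-Reward MDPs

An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a known reward function $r$ with values in $[0,1]$, and an unknown kernel $P$. At time $t$ the learner sees $s_t$, chooses $a_t$, and moves to $s_{t+1}\sim P(\cdot|x_t)$, where $x_t=(s_t,a_t)$. We use the structural assumption of [8, 15].

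**Assumption 1 (Bellman optimality equation).** There are $J^*$, $v^*$ and $q^*$ such that
$$J^*+q^*=r+Pv^*,\qquad v^*(s)=\max_a q^*(s,a),$$
and $\mathrm{sp}(v^*)\le H$ for a known $H\ge1$.

Then $J^*\in[0,1]$ is the optimal average reward. The regret is $R_T=\sum_{t=1}^T(J^*-r(x_t))$.

### 2.2 Action Gap

Let $g^*(s,a)=v^*(s)-q^*(s,a)$. The next condition is the counterpart of the one in [7, 14, 19].

**Assumption 2 (Action gap).** For every $x$, either $g^*(x)=0$ or $g^*(x)\ge\Delta$.

Assumption 1 implies $g^*\le H+1$, so a gap cannot have larger order than $H$.

## 3 Warmup: Tabular Setting

### 3.1 Construction

Fix $m=2^\ell\ge4$, $h\ge1$ and $\epsilon\in(0,1/4]$ with $\ell\epsilon\le h/2$. The MDP has $3m$ states and two actions.

**Tree.** There are $m-1$ states forming the internal nodes of a complete binary tree of depth $\ell$. The learner starts at the root. Each node pays $1/2$, and its actions lead to its two children. Moving to leaf $i\in[m]$ means moving to $(i,0)$ or $(i,1)$ with equal probability.

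**Arms.** At state $(i,b)$, the action *stay* pays $b$. It has three possible outcomes:

- With probability $\epsilon/h$, the learner leaks to the root.
- With probability $(1-\epsilon)/h$, the bit $b$ is redrawn from $\mathrm{Bernoulli}(p_i)$.
- Otherwise, the state is unchanged.

The action *quit* pays $0$ and leads to a penalty state $z$.

**Penalty State.** At $z$, both actions pay $0$. They lead to the root with probability $1/(6h)$ and otherwise remain at $z$.

In the instance $\mathcal M_{i^*}$ we set $p_i=1/2+\epsilon\,\mathbb I\{i=i^*\}$. In the reference instance $\mathcal M_0$ all $p_i$ equal $1/2$.

A wrong arm loses about $\epsilon$ per step, and a visit lasts about $h/\epsilon$ steps. The Bellman equation charges this whole loss to the decision to enter. The gap is therefore about $h$, however small $\epsilon$ is.

**Theorem 1.** *Let $S\ge12$, $H\ge6$ and $T\ge CS(H+\log^2S)$. For every algorithm, there is an MDP with at most $S$ states, two actions and diameter $\mathcal O(H+\log S)$ that satisfies Assumptions 1 and 2 with $\Delta=H/8$, and on which*
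$$\mathbb E R_T\ge c\sqrt{SHT}.$$

### 3.2 Analysis

Let $m$ be the largest power of two with $3m\le S$. Set $h=H/6$ and $\epsilon=\frac1{12}\sqrt{mh/T}$. The condition on $T$ gives $\epsilon\le1/4$ and $\ell\epsilon\le h/2$.

**Solving the Bellman Equation.** Put
$$\Delta_0=(1-\epsilon)h,\qquad \eta=\frac{\epsilon(1-\epsilon)}{1+\ell\epsilon/h}\in[\epsilon/2,\epsilon],\qquad J^*=\frac12+\eta .$$
A tree node at depth $n$ gets the value $n\eta$ if it is an ancestor of $i^*$, and $n\eta-\Delta_0$ otherwise. The remaining values are
$$v^*(i,b)=\ell\eta-\Delta_0\mathbb I\{i\ne i^*\}+h(b-\tfrac12),\qquad v^*(z)=-6hJ^*.$$
We check each kind of state.

- In the tree, an action that leaves the path to $i^*$ has gap $\Delta_0\ge H/8$. All other actions have gap zero.
- At $z$, we have $r+Pv^*-v^*=-v^*(z)/(6h)=J^*$.
- For *stay* at $(i,b)$,
$$r+Pv^*-v^*=\tfrac12+(1-\epsilon)(p_i-\tfrac12)-\tfrac\epsilon h\big(\ell\eta-\Delta_0\mathbb I\{i\ne i^*\}\big).$$
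For every $i$, this equals $\frac12+\epsilon(1-\epsilon)-\ell\eta\epsilon/h=J^*$.
- For *quit*, the gap is at least $3h/2$, since $v^*(i,b)\ge-3h/2$ and $v^*(z)\le-3h$.

All values lie in $[-9h/2,h]$, so both assumptions hold. The root can be reached from any state in expected time at most $\ell+1+6h$. Any state can be reached from the root within $\ell+1$ steps with probability at least $1/2$. This gives the diameter bound.

**Bounding the Reward.** Let $N_i$ count the *stay* actions taken in arm $i$. Define $\Phi=0$ on the tree, $\Phi(i,b)=h(b-1/2)$ and $\Phi(z)=-h$. The same case check shows that, in $\mathcal M_i$,
$$r+P\Phi-\Phi\le\tfrac12+\epsilon\,\mathbb I\{\text{stay in arm }i\}.$$
Summing along the trajectory bounds the expected reward by $T/2+\epsilon\,\mathbb E_iN_i+h$. Hence
$$\mathbb E_iR_T\ge\epsilon\,(T/2-\mathbb E_iN_i)-h.\tag{1}$$

**Bounding the Information.** The instances $\mathcal M_0$ and $\mathcal M_i$ differ only at *stay* actions in arm $i$. By joint convexity, each such action contributes KL divergence at most
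$$h^{-1}\,\mathrm{KL}\big(\mathrm{Bernoulli}(\tfrac12)\,\|\,\mathrm{Bernoulli}(\tfrac12+\epsilon)\big)\le4\epsilon^2/h.$$
The chain rule and Pinsker's inequality give $\mathbb E_iN_i\le\mathbb E_0N_i+T\epsilon\sqrt{2\,\mathbb E_0N_i/h}$. Since $\sum_iN_i\le T$,
$$\frac1m\sum_i\mathbb E_iN_i\le\frac Tm+T\epsilon\sqrt{\frac{2T}{mh}}\le\frac{3T}8 .$$
By (1), some $i$ has $\mathbb E_iR_T\ge\sqrt{mhT}/96-h$. As $m>S/6$, this proves Theorem 1. ∎

## 4 Linear MDP Setting

We now allow arbitrarily many states and actions.

**Assumption 3 (Linear MDP [11]).** There is a known feature map $\varphi$ into $\mathbb R^d$ such that $r(x)=\langle\varphi(x),\theta\rangle$ and $P(\cdot|x)=\langle\varphi(x),\mu(\cdot)\rangle$, for an unknown vector of measures $\mu$. Moreover $\|\varphi(x)\|_2\le1$, $\|\theta\|_2\le\sqrt d$, and $\|\int G\,d\mu\|_2\le\sqrt d\,\|G\|_\infty$ for all bounded measurable $G$.

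For positive measures, the last condition is the normalization used in [8]. Applying Theorem 1 with $S=\lfloor d/2\rfloor$ and one-hot features gives the following.

**Corollary 2.** *Let $d\ge24$, $H\ge6$ and $T\ge Cd(H+\log^2d)$. Every algorithm has $\mathbb ER_T\ge c\sqrt{dHT}$ on some MDP that satisfies Assumptions 1–3 with $\Delta=H/8$.*

**Challenges.** Without a gap, one-hot features are not the hardest case, since exponentially many actions force another factor of $\sqrt d$ [17]. An analysis based on confidence ellipsoids pays that factor whether or not there is a gap. To match Corollary 2, we must control the Bellman error with only polynomially many scalar tests, and show that at most $d$ of them matter.

### 4.1 Algorithm

Let $\Delta\le1$, decreasing it if necessary. Set
$$K=\lceil T^{1/13}\rceil,\qquad L=K^3,\qquad\varphi_t=\varphi(x_t),\qquad\Lambda_t=I+\sum_{\tau<t}\varphi_\tau\varphi_\tau^\top .$$

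**Hypotheses with a Gap.** For $f=(J_f,w_f)$, define
$$q_f=\langle\varphi,w_f\rangle,\qquad v_f(s)=\max_aq_f(s,a),\qquad g_f(s,a)=v_f(s)-q_f(s,a).$$
Let $\mathcal C_0$ be the compact set of $f$ such that $J_f\in[0,1]$, $\|w_f\|_2\le2H\sqrt d$, $|q_f|\le H$, and $g_f$ takes values in $\{0\}\cup[\Delta,\infty)$. Normalize $\inf v^*=0$. Then $f^*=(J^*,\theta+\int(v^*-J^*)\,d\mu)$ lies in $\mathcal C_0$ and has $q_{f^*}=q^*$.

The temporal difference of $f$ is
$$\delta_t(f)=J_f+q_f(x_t)-r(x_t)-v_f(s_{t+1}).$$
As in FOPO, we impose a global test, with $c_1$ a large absolute constant:
$$\Big\|\sum_{\tau<t}\varphi_\tau\delta_\tau(f)\Big\|_{\Lambda_t^{-1}}\le\beta:=c_1H\sqrt{d\log T}.\tag{2}$$

**Keeping Actions While They Remain Greedy.** When the hypothesis changes, the action at a state changes only if it has ceased to be greedy. Because of the gap, this can happen at only a few of the states already visited.

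**Testing on Slow Neighborhoods.** Define
$$M_t=I+K^{-10}\sum_{\tau=2}^t(\varphi_\tau-\varphi_{\tau-1})(\varphi_\tau-\varphi_{\tau-1})^\top .$$
The norm $\|\cdot\|_{M_t^{-1}}$ shrinks the directions in which the trajectory moves quickly. Each time $j$ has a neighborhood, a count and a sequence of weights:
$$\mathcal N_j=\{t\ge j:\|\varphi_t-\varphi_j\|_{M_t^{-1}}\le1/K\},\qquad n_j(t)=|\mathcal N_j\cap[t-1]|,$$
$$\omega_j(t)=\frac1L\sum_{l=1}^L\mathbb I\{t-l\in\mathcal N_j\}.$$
The local test averages the temporal differences over the $L$ steps after each visit:
$$\sum_{\tau<t}\omega_j(\tau)\delta_\tau(f)\le\Gamma(n_j(t)),\qquad\Gamma(n):=c_1\big(\sqrt{Hn\log T}+H\log T\big).\tag{3}$$
There are only $T$ neighborhoods, so $\Gamma$ does not involve $d$.

> **Algorithm 1.** Input: $T,H,\Delta$. Set $k=0$, and let $\pi_0$ always choose the first action.
>
> For $t=1,\dots,T$:
>
> 1. If $t=1$, or $\det\Lambda_t>2\det\Lambda_{t_k}$, or $t-t_k\ge K^{12}$, start a new episode:
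>    - Set $k\leftarrow k+1$ and $t_k\leftarrow t$.
>    - Let $\mathcal C_k$ contain those $f\in\mathcal C_{k-1}$ that satisfy (2) and, for all $j<t$, satisfy (3). If there are none, set $\mathcal C_k=\mathcal C_{k-1}$.
>    - Choose $f_k\in\mathcal C_k$ maximizing $J_f$, breaking ties lexicographically.
>    - Set $\pi_k(s)=\pi_{k-1}(s)$ if $g_{f_k}(s,\pi_{k-1}(s))=0$. Otherwise, let $\pi_k(s)$ be the first action with $g_{f_k}(s,a)=0$.
> 2. Take $a_t=\pi_k(s_t)$.

Let $\kappa$ be the rank of the kernel, that is, the dimension of the span of the measures $P(\cdot|x)$. Then $\kappa\le\min\{d,|\mathcal S|\}$. The algorithm does not need to know $\kappa$.

**Theorem 3.** *Under Assumptions 1–3 with $\Delta\le1$, for every $T\ge3$, Algorithm 1 satisfies*
$$\mathbb ER_T\le C\sqrt{\kappa HT\log T}+\Big(\frac{2dH\log T}{\Delta}\Big)^{C}\,T^{6/13}.$$

Tabular MDPs have $d=SA$ and $\kappa\le S$. Combining Theorem 3 with the lower bounds gives both minimax rates.

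**Corollary 4.** *Let $H\ge6$ and $0<\Delta\le H/8$, and let $T$ exceed a fixed polynomial in the problem size, $H$ and $1/\Delta$. Under Assumptions 1 and 2, up to constants and a factor $\sqrt{\log T}$, the minimax expected regret is*

- *$\sqrt{dHT}$ for linear MDPs with $d\ge24$;*
- *$\sqrt{SHT}$ for tabular MDPs with $S\ge12$ and $A\ge2$.*

**Remark.** Knowledge of $\Delta$ is not essential. With input $T^{-1/(52C)}$ in its place, the second term in Theorem 3 is $\mathrm{poly}(d,H,\log T)\,T^{25/52}$ on every MDP whose gap is at least that input.

### 4.2 Computational Complexity

Like FOPO, Algorithm 1 optimizes over a nonconvex set. Membership in $\mathcal C_0$ also involves every state-action pair. We make no claim of efficiency. The purpose of the algorithm is to show that the lower bounds cannot be raised.

### 4.3 Analysis

We write $\mathsf p$ for any quantity bounded by a fixed power of $2dH\log T/\Delta$. Since $R_T\le T$, we may assume that $T$ exceeds a large fixed power of this expression. In particular, $L\ge H^2\log T$, and the number of episodes is at most
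$$1+d\log_2(1+T)+T/K^{12}\le2K.$$
Note that $T\le K^{13}$ and $K^6=\mathcal O(T^{6/13})$.

Let $E_k=\{t_k,\dots,t_{k+1}-1\}$, with the last episode ending at $T$. Define the noise and the Bellman error by
$$\zeta_t(G)=G(s_{t+1})-[PG](x_t),\qquad e_f=J_f+q_f-r-Pv_f.$$
By Assumption 3, $e_f=\langle\varphi,\xi_f\rangle$ with $\|\xi_f\|_2\le5H\sqrt d$. Also $|e_f|\le3H$ and $e_{f^*}=0$. A subscript $k$ stands for $f_k$. The definitions give $\delta_t(f)=e_f(x_t)-\zeta_t(v_f)$ and
$$J_f-r(x_t)-g_f(x_t)=e_f(x_t)-\zeta_t(v_f)+v_f(s_{t+1})-v_f(s_t).\tag{4}$$

The next four lemmas hold on an event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix A. They are proved in Appendix B. The first gives coarse estimates.

**Lemma 5 (Optimism).** *The values $J_k$ are nonincreasing and at least $J^*$. We have $\sum_k\sum_{t\in E_k}e_k(x_t)^2\le\mathsf p$. For every $k$,*
$$\sum_{t<t_{k+1}}e_k(x_t)^2\le\mathsf p,\qquad\sum_{t<t_{k+1}}\big(g_k(x_t)+g^*(x_t)+J_k-J^*\big)\le\mathsf pK^8 .$$

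The gap turns these estimates into a statement about the actions themselves.

**Lemma 6 (One policy explains the past).** *For every $k$, at most $\mathsf pK^9$ times $t<t_{k+1}$ have $a_t\ne\pi_k(s_t)$.*

The trajectory thus resembles that of a single Markov chain of rank at most $\kappa$. Such a chain has few slow regions.

**Lemma 7 (Few neighborhoods).** *There are at most $\kappa$ times $j$, called centers, whose neighborhoods cover all but $\mathsf pK^{12}$ elements of $[T]$.*

Finally, a time average of the Bellman error is nearly constant on each neighborhood, so one test controls it there.

**Lemma 8 (Local error).** *There are functions $\psi_k:\mathcal S\times\mathcal A\to[-1,1]$ with the following properties.*

*(i) $\displaystyle\sum_k\sum_{t\in E_k}e_k(x_t)\le K^{-6}\sum_k\sum_{t\in E_k}\psi_k(x_t)+\mathsf pK^6$.*

*(ii) If $t\in E_k\cap\mathcal N_j$ and $n=n_j(t_k)\ge1$, then*
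$$K^{-6}\psi_k(x_t)\le2c_1\sqrt{\frac{H\log T}{n}}+\frac{\mathsf pK^6}{n}.$$

We now prove Theorem 3. Since $g_k(x_t)=0$ on $E_k$, identity (4) gives
$$R_T=\underbrace{\sum_k\sum_{t\in E_k}\big(J^*-J_k+e_k(x_t)\big)}_{(a)}-\underbrace{\sum_k\sum_{t\in E_k}\zeta_t(v_k)}_{(b)}+\underbrace{\sum_k\big(v_k(s_{t_{k+1}})-v_k(s_{t_k})\big)}_{(c)}.$$

**Bounding Term (a).** This term never exceeds $4HT$, so the complement of $\mathcal E$ contributes at most $4H$ to its mean. On $\mathcal E$, Lemmas 5 and 8(i) reduce the task to bounding $K^{-6}\sum_k\sum_{t\in E_k}\psi_k(x_t)$.

The times left uncovered by Lemma 7 contribute at most $\mathsf pK^6$. Assign every other time to one center whose neighborhood contains it. Let $T_j$ be the number of times assigned to $j$.

Episodes have length at most $K^{12}$. Hence, if the $i$-th time assigned to $j$ lies in $E_k$, then $n_j(t_k)\ge i-K^{12}$. Use $\psi_k\le1$ for $i\le K^{12}$ and Lemma 8(ii) afterwards. Center $j$ then contributes at most
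$$K^6+\sum_{n=1}^{T_j}\Big(2c_1\sqrt{\frac{H\log T}{n}}+\frac{\mathsf pK^6}n\Big)\le4c_1\sqrt{HT_j\log T}+\mathsf pK^6.$$
Since $\sum_jT_j\le T$ and $\kappa\le d$, Cauchy–Schwarz gives
$$(a)\le4c_1\sqrt{\kappa HT\log T}+\mathsf pK^6\quad\text{on }\mathcal E.$$

**Bounding Terms (b) and (c).** Term (b) is a sum of bounded martingale differences and has mean zero. Term (c) is at most $4HK$.

Adding the three bounds proves Theorem 3. ∎

## 5 Conclusion

The bias span can replace the horizon in worst-case regret bounds, but it cannot do so in logarithmic bounds based on an action gap. With a gap, the minimax regret for large $T$ is $\widetilde\Theta(\sqrt{dHT})$ for linear MDPs and $\widetilde\Theta(\sqrt{SHT})$ for tabular MDPs. We leave open the remaining factor $\sqrt{\log T}$, the size of the burn-in period, and whether clipped value iteration can attain these rates efficiently. Algorithm 1 has no guarantee when the gap assumption fails, and a single algorithm that is optimal in both cases would be of interest.

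## Appendix A: Concentration Bounds

We use Azuma's inequality and the following standard facts.

**(F1)** [11, Lemma D.4]. Let $\mathcal V$ be a class of functions bounded by $H$, with a sup-norm $\alpha$-cover of size $N$. With probability at least $1-\delta$, for all $t$ and all $v\in\mathcal V$,
$$\Big\|\sum_{\tau<t}\varphi_\tau\zeta_\tau(v)\Big\|^2_{\Lambda_t^{-1}}\le4H^2\Big[\frac d2\log(1+t)+\log\frac N\delta\Big]+8t^2\alpha^2.$$

**(F2)** [6], with a union bound over dyadic variance levels. Consider at most $T$ martingale differences bounded by $b$, with total conditional variance $V$. With probability at least $1-\delta$, their sum has absolute value at most $C(\sqrt{V\log(T/\delta)}+b\log(T/\delta))$.

**(F3)** [1, Lemmas 11 and 12]. If $\|y_t\|_2\le1$ and $Y_t=I+\sum_{\tau<t}y_\tau y_\tau^\top$, then $\sum_{t\le T}\|y_t\|^2_{Y_t^{-1}}\le2d\log(1+T)$. If $Y\succeq Y'\succ0$, then $Y\preceq(\det Y/\det Y')\,Y'$.

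Let $\sigma_t^2(G)=[PG^2](x_t)-[PG](x_t)^2$. We will use the identity
$$\sigma_t^2(G)=-\zeta_t(G^2)+\big(G(s_{t+1})^2-G(s_t)^2\big)+\big(G(s_t)^2-[PG](x_t)^2\big).\tag{5}$$
Let $F_y(x)$ be $\langle\varphi(x),y\rangle$ clipped to $[-1,1]$, and let
$$U_t=\{x:\|\varphi(x)-\varphi_t\|_{M_t^{-1}}\le1/(2K)\}.$$

Let $\Pi$ be the deterministic set of policies obtainable from $\pi_0$ by at most $2K$ updates of the form in Algorithm 1, using arbitrary elements of $\mathcal C_0$. An update depends on $f$ only through the set $\{g_f=0\}$. If $\|w_f-w_{f'}\|_2<\Delta/2$, then $|g_f-g_{f'}|<\Delta$, so the two sets coincide. There are therefore at most $(CH\sqrt d/\Delta)^d$ distinct updates, and $\log|\Pi|\le\mathsf pK$.

**Lemma 9.** *If $c_1$ is large enough, the following hold on an event $\mathcal E$ of probability at least $1-1/T$, for all $t\le T+1$, $j\in[T]$ and $f\in\mathcal C_0$.*

*(i) $\|\sum_{\tau<t}\varphi_\tau\zeta_\tau(v_f)\|_{\Lambda_t^{-1}}\le\beta$.*

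*(ii) $|\sum_{\tau<t}\omega_j(\tau)\zeta_\tau(v^*)|\le\Gamma(n_j(t))$.*

*(iii) With $u=v_f-v^*$, we have $|\sum_{\tau<t}\omega_j(\tau)\zeta_\tau(u)|\le\mathsf p\big(1+\sqrt{\sum_{\tau<t}\sigma^2_\tau(u)}\big)$.*

*(iv) For every interval $W\subseteq[T]$, we have $|\sum_{\tau\in W}\zeta_\tau(G_\tau)|\le\mathsf pK^7$. Here $(G_\tau)$ is any of the following sequences, with $\pi\in\Pi$, $\|y\|_2\le T$ and $0\le l\le L$:*

- *$G_\tau=v_f$, or $G_\tau=(v_f-v^*)^2$;*
- *$G_\tau(s)=\mathbb I\{(s,\pi(s))\in U_\tau\}$;*
- *$G_\tau(s)=z_\tau F_y(s,\pi(s))$, where $z_\tau\equiv1$, or $z_\tau=F_y(x_\tau)$, or $z_\tau=\mathbb I\{\tau-l\in\mathcal N_j\}$.*

*Proof.* For fixed parameters, $\omega_j(\tau)$ and $G_\tau$ are determined by $x_1,\dots,x_\tau$. All the sums are therefore martingale sums. Take $T^{-2}$-nets for $w_f$ and $y$. They have log-size $\mathcal O(d\log T)$, and rounding to them changes each sum, including the variance sums, by $\mathcal O(1)$.

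Part (i) follows from (F1). Part (iii) follows from (F2) and a union bound. In (iv), the union has log-size at most $\mathsf pK$, so Azuma's inequality gives the bound $\mathsf p\sqrt{KT}\le\mathsf pK^7$.

For (ii), let $G=H-v^*\in[0,H]$. Then
$$G(s_\tau)-[PG](x_\tau)=J^*-r(x_\tau)-g^*(x_\tau)\le1,$$
so the last bracket in (5) is at most $2H$. Apply Azuma's inequality to $\zeta_\tau(G^2)$ and take a union bound. Every interval $W$ of length at most $L$ then satisfies
$$\sum_{\tau\in W}\sigma_\tau^2(v^*)\le CH^2\sqrt{L\log T}+H^2+2HL\le C'HL,$$
where we used $L\ge H^2\log T$. Since $\omega_j^2\le\omega_j$,
$$\sum_{\tau<t}\omega_j(\tau)^2\sigma_\tau^2(v^*)\le\sum_{i\in\mathcal N_j,\ i<t}\ \frac1L\sum_{i<\tau\le i+L,\ \tau<t}\sigma^2_\tau(v^*)\le C'Hn_j(t).$$
Now apply (F2), with a union bound over $j$ and $t$. ∎

## Appendix B: Proofs for the Linear MDP Setting

We work on $\mathcal E$ throughout.

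### B.1 Proof of Lemma 5

Since $\delta_t(f^*)=-\zeta_t(v^*)$, Lemma 9(i) and (ii) show that $f^*$ passes every test. The sets $\mathcal C_k$ are nested, which proves the claim about $J_k$.

We have
$$\sum_{\tau<t}\varphi_\tau\delta_\tau(f)=(\Lambda_t-I)\xi_f-\sum_{\tau<t}\varphi_\tau\zeta_\tau(v_f).$$
Thus (2) and Lemma 9(i) give $\|\xi_k\|_{\Lambda_{t_k}}\le2\beta+5H\sqrt d$. One step at most doubles the determinant, so (F3) gives $\Lambda_{t_{k+1}}\preceq4\Lambda_{t_k}$. It follows that $\sum_{t<t_{k+1}}e_k(x_t)^2\le\mathsf p$, and hence
$$\sum_{t<t_{k+1}}|e_k(x_t)|\le\mathsf p\sqrt T\le\mathsf pK^7.\tag{6}$$
For $t\in E_k$ we also get $|e_k(x_t)|\le\mathsf p\|\varphi_t\|_{\Lambda_t^{-1}}$. By (F3), $\sum_k\sum_{t\in E_k}e_k(x_t)^2\le\mathsf p$.

Sum (4) for $f_i$ over $E_i$, where $g_i(x_t)=0$. By (6) and Lemma 9(iv), $\sum_{t\in E_i}(J_i-r(x_t))\le\mathsf pK^7$. Summing over $i\le k$ and using $J_k\le J_i$ gives
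$$\sum_{t<t_{k+1}}(J_k-r(x_t))\le\mathsf pK^8.\tag{7}$$
Next sum (4) over $t<t_{k+1}$, for $f=f_k$ and for $f=f^*$. In both cases,
$$\sum_{t<t_{k+1}}\big(J_f-r(x_t)-g_f(x_t)\big)\ge-\mathsf pK^7.$$
Subtracting each of these from (7) and adding the results proves the last claim. ∎

### B.2 Proof of Lemma 6

Suppose $t\in E_i$ with $i\le k$, and $\pi_k(s_t)\ne a_t=\pi_i(s_t)$. Let $i'\in(i,k]$ be the first episode in which the action at $s_t$ changes. The update rule gives $g_{i'}(x_t)>0$, and therefore $g_{i'}(x_t)\ge\Delta$. By Lemma 5, the number of such $t$ is at most
$$\frac1\Delta\sum_{i'\le k}\ \sum_{t<t_{i'}}g_{i'}(x_t)\le\mathsf pK^9.\qquad∎$$

### B.3 Proof of Lemma 7

Applying (F3) to the vectors $K^{-5}(\varphi_{t+1}-\varphi_t)$ gives
$$\sum_{t<T}\|\varphi_{t+1}-\varphi_t\|^2_{M_t^{-1}}\le\mathsf pK^{10}.$$
So $x_{t+1}\notin U_t$ for at most $\mathsf pK^{12}$ times $t$.

Let $\pi$ be the policy of the last episode, and put $\mathcal S_t=\{s:(s,\pi(s))\in U_t\}$. By Lemma 6, $s_{t+1}\notin\mathcal S_t$ for at most $\mathsf pK^{12}$ times. Lemma 9(iv) then gives
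$$\sum_{t\le T}\big(1-P(\mathcal S_t|x_t)\big)\le\mathsf pK^{12}.$$
Call $t$ *slow* if $P(\mathcal S_t|x_t)>1/2$. All but $\mathsf pK^{12}$ times are slow.

Scan the slow times in increasing order. Declare a time a center if it lies in the neighborhood of no earlier center. Since $j\in\mathcal N_j$, the neighborhoods of the centers cover all slow times.

For centers $i<j$ we have $\|\varphi_j-\varphi_i\|_{M_j^{-1}}>1/K$. As $M_i\preceq M_j$, every point of $U_i$ is within $1/(2K)$ of $\varphi_i$ in this norm as well. The triangle inequality shows that $U_i$ and $U_j$ are disjoint, and hence so are $\mathcal S_i$ and $\mathcal S_j$.

The matrix $[P(\mathcal S_j|x_i)]$, indexed by centers, is thus nonnegative, with row sums at most one and diagonal entries above $1/2$. It is strictly diagonally dominant and therefore nonsingular. The measures $P(\cdot|x_i)$ of the centers are then linearly independent, so there are at most $\kappa$ centers. ∎

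### B.4 Proof of Lemma 8

Fix $k$ and write $\pi=\pi_k$. For a function $F$ on state-action pairs, let $[P^\pi F](x)=\mathbb E_{s'\sim P(\cdot|x)}F(s',\pi(s'))$. Define
$$F^{(0)}=F_{K^6\xi_k},\qquad F^{(i)}=(P^\pi)^iF^{(0)},\qquad\psi=\psi_k=\frac1L\sum_{i=1}^LF^{(i)}.$$
These functions are bounded by one. By Assumption 3, $\psi$ and each $F^{(i)}$ with $i\ge1$ are linear in $\varphi$, with weights of norm at most $\sqrt d$. Thus all of them, including $F^{(0)}$, have the form $F_y$ with $\|y\|_2\le T$.

The clipping in $F^{(0)}$ is active only where $|e_k|>K^{-6}$, so
$$|e_k-K^{-6}F^{(0)}|\le K^6e_k^2.\tag{8}$$
Let $W\subseteq[t_{k+1}-2]$ be an interval and let $z_t$ be as in Lemma 9(iv). That lemma and Lemma 6 give
$$\Big|\sum_{t\in W}z_t\big(F_y(x_{t+1})-[P^\pi F_y](x_t)\big)\Big|\le\mathsf pK^9.\tag{9}$$
If also $W\subseteq E_k$, the bound improves to $\mathsf pK^7$, because the actions then follow $\pi$ exactly.

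**Proof of (i).** The improved form of (9) with $z_t\equiv1$ gives
$$\Big|\sum_{t\in E_k}(F^{(i)}-F^{(i+1)})(x_t)\Big|\le\mathsf pK^7.$$
Telescoping in $i$ and averaging yields $|\sum_{t\in E_k}(F^{(0)}-\psi)(x_t)|\le\mathsf pK^{10}$. After multiplying by $K^{-6}$ and summing over at most $2K$ episodes, this error is at most $\mathsf pK^5$. By (8) and Lemma 5, replacing $e_k$ with $K^{-6}F^{(0)}$ costs at most $\mathsf pK^6$ in total. This proves (i).

**Proof of (ii).** We proceed in three steps.

*Step 1: $\psi$ is nearly constant on neighborhoods.* We have $\|P^\pi\psi-\psi\|_\infty\le2/L$. Use the identity $(b-a)^2=b^2-a^2-2a(b-a)$, and (9) with $z_t=\psi(x_t)$. This gives
$$\sum_{t\le t_{k+1}-2}\big(\psi(x_{t+1})-\psi(x_t)\big)^2\le1+\frac{4T}L+\mathsf pK^9\le\mathsf pK^{10}.$$
Writing $\psi=\langle\varphi,y\rangle$, we obtain $\|y\|_{M_t}\le\mathsf p$ for every $t<t_{k+1}$. Hence
$$|\psi(x_t)-\psi(x_j)|\le\mathsf p/K\qquad\text{for }t\in\mathcal N_j,\ t<t_{k+1}.\tag{10}$$

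*Step 2: the weights $\omega_j$ measure $\psi$.* Let
$$X(l,i)=\sum_{t<t_k}\mathbb I\{t-l\in\mathcal N_j\}\,F^{(i)}(x_t).$$
Shift the time index by one and apply (9) with $z_t=\mathbb I\{t-l\in\mathcal N_j\}$. This gives $|X(l+1,i)-X(l,i+1)|\le\mathsf pK^9$. Therefore $|X(l,0)-X(0,l)|\le\mathsf pK^{12}$ for $l\le L$. Averaging over $l\in[L]$,
$$\Big|\sum_{t<t_k}\omega_j(t)F^{(0)}(x_t)-\sum_{t\in\mathcal N_j,\ t<t_k}\psi(x_t)\Big|\le\mathsf pK^{12}.\tag{11}$$

*Step 3: the local test bounds the Bellman error.* Let $u=v_k-v^*$, so that $|u|\le2H$. The definitions give
$$u(s_t)-[Pu](x_t)=g_k(x_t)-g^*(x_t)+e_k(x_t)-(J_k-J^*).$$
By Lemma 5 and (6), the absolute values of these terms sum to at most $\mathsf pK^8$ over $t<t_k$. Identity (5) and Lemma 9(iv) then yield $\sum_{t<t_k}\sigma_t^2(u)\le\mathsf pK^8$.

Now $e_k(x_t)=\delta_t(f_k)+\zeta_t(v^*)+\zeta_t(u)$. Apply (3), Lemma 9(ii) and Lemma 9(iii) to the three terms. With $n=n_j(t_k)$,
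$$\sum_{t<t_k}\omega_j(t)e_k(x_t)\le2\Gamma(n)+\mathsf pK^4.$$
Combining this with (8), Lemma 5 and (11) gives
$$K^{-6}\sum_{\tau\in\mathcal N_j,\ \tau<t_k}\psi(x_\tau)\le2\Gamma(n)+\mathsf pK^6.$$
Let $t\in E_k\cap\mathcal N_j$. By (10), each of these $n$ summands is at least $\psi(x_t)-\mathsf p/K$. Since $nK^{-7}\le K^6$, we conclude that
$$nK^{-6}\psi(x_t)\le2c_1\sqrt{Hn\log T}+\mathsf pK^6.$$
Dividing by $n$ proves (ii). ∎
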